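# HOW TIGHT ARE SADDLE-POINT MSE BOUNDS? A SHARP CONVERSE TO THE CRAMÉR-RAO AND BHATTACHARYYA INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider estimation of a deterministic vector in a linear Gaussian model, when the vector lies in a compact convex subset of $\mathbb R^m$. Optimizing the biased Cramér-Rao bound over all bias vectors gives a lower bound on the worst-case mean-squared error (MSE) of every estimator. We determine how far this bound can be from achievable performance. For every model and every convex set, some estimator attains it within a factor $O(m^{1/3})$, and there are polytopes on which this factor is necessary. In white noise we treat the entire Bhattacharyya hierarchy: the worst-case factor for the bound of order $d\le m$ is $(m/d)^{1/3}$, up to absolute constants. Hence an order proportional to the dimension is necessary and sufficient for tightness on all convex sets.

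## 1. INTRODUCTION

Suppose that a deterministic vector $x\in\mathbb R^m$ is observed through the model

$$y=Hx+w, \tag{1}$$

where $H$ has full column rank and $w$ is zero-mean Gaussian with covariance $C_w\succ0$. The Fisher information is $Q=H^TC_w^{-1}H$. We assume that $x$ belongs to a known compact convex set $\mathcal U$ with more than one point. By the biased Cramér-Rao lower bound (CRLB), an estimator with bias $b(x)$ has MSE at least

$$\|b(x)\|^2+\mathrm{Tr}\big((I+Db(x))\,Q^{-1}(I+Db(x))^T\big). \tag{2}$$

Eldar [1, 2] proposed selecting $b$ through a saddle-point problem, so that (2) lies below the unbiased CRLB throughout $\mathcal U$. In that work the bias is linear. The resulting bound is achievable whenever an efficient estimator exists, but it applies only to estimators with linear bias. A benchmark for all estimators requires optimizing (2) over all bias vectors. The optimal $b$ then need not be the bias of any estimator, and it is no longer clear whether the benchmark can be approached.

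Optimization over the bias has a long history. It underlies the minimax arguments of Hodges and Lehmann [3] and of Brown and Low [4]. Its Bayesian form is the optimal-bias bound [5, 6], which is asymptotically tight at high and low signal-to-noise ratio (SNR) [6]. It is closely related to the van Trees inequality and its refinements [7, 8]. By other methods, the minimax MSE is known up to constants in white noise [9], and up to logarithmic factors on intersections of ellipsoids [10]. For sparse vectors, the constrained CRLB lacks the logarithmic factor present in the minimax rate [11]. To our knowledge, the worst-case loss of the optimized bound on convex sets has not been determined, nor was it known to be polynomial in the dimension.

In Section 2 we define the optimized bound and its higher-order versions, and state the sharp worst-case loss. Section 3 shows that the optimized CRLB can always be approached within a factor of order $m^{1/3}$. Higher-order bounds are treated in Section 4. In Section 5 we construct sets on which these guarantees cannot be improved, and discuss some consequences.

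Throughout, $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. The tensor of $l$th derivatives of $F$ is $D^lF$, and $T[x^l]$ is the contraction of a tensor $T$ with $l$ copies of $x$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2. MSE BOUNDS WITH ARBITRARY BIAS

By sufficiency and the change of variables $x\mapsto Q^{1/2}x$, we may write the model and its loss as

$$y=x+z,\qquad z\sim\mathcal N(0,I_m),\qquad \|A(\hat x-x)\|^2, \tag{3}$$

with $A=Q^{-1/2}$. We keep the name $\mathcal U$ for the transformed set, and refer to $A=I$ as the white-noise case. The minimax MSE is

$$R=\inf_{\hat x}\sup_{x\in\mathcal U}E\|A(\hat x-x)\|^2 .$$

For a bias vector $b$, put $F(x)=x+b(x)$. The biased Bhattacharyya bound [12] of order $d\ge1$, and its saddle-point value, are

$$\mathrm{MSEB}_d(b,x)=\|Ab(x)\|^2+\sum_{l=1}^d\frac{\|AD^lF(x)\|^2}{l!},\qquad 
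B_d=\inf_b\sup_{x\in\mathcal U}\mathrm{MSEB}_d(b,x). \tag{4}$$

The infimum is over all $b$ of class $C^d$ in a neighborhood of $\mathcal U$. For $d=1$ the bound is (2). Since the unbiased CRLB does not depend on $x$, the problem defining $B_1$ is that of [1, Theorem 7] without the restriction to linear bias.

We will use three standard facts.

1. The minimax MSE is the supremum of the Bayes MSE over priors on $\mathcal U$ [13].
2. Observing $y$ in (3) is equivalent to observing $j$ independent copies of $x+\sqrt j\,z$.
3. If $f$ is polynomially bounded and $F(x)=Ef(x+\sigma z)$, then the Hermite expansion [14] gives

$$E\|f(x+\sigma z)-F(x)\|^2=\sum_{l\ge1}\sigma^{2l}\frac{\|D^lF(x)\|^2}{l!}. \tag{5}$$

Projecting an estimator onto $\mathcal U$ in the metric of the loss cannot increase its MSE. Thus (5) implies

$$B_1\le B_2\le\cdots\le R .$$

Our main result reverses these inequalities with the best possible factor.

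**Theorem 1.**

1. *Over all models (1) and all compact convex sets $\mathcal U\subset\mathbb R^m$,*
$$c\,m^{1/3}\le\sup\frac{R}{B_1}\le C\,m^{1/3}.$$
2. *In white noise, for every $1\le d\le m$,*
$$c\,(m/d)^{1/3}\le\sup_{\mathcal U}\frac{R}{B_d}\le C\,(m/d)^{1/3}.$$

*Both lower bounds hold already for centrally symmetric polytopes in white noise.*

The proof occupies the next three sections. In Sections 3 and 4 we fix a number $B>B_d$ and a bias vector such that

$$\mathrm{MSEB}_d(b,x)\le B\quad\text{for all }x\in\mathcal U. \tag{6}$$

Each conclusion then follows by letting $B$ decrease to $B_d$.

## 3. APPROACHING THE OPTIMIZED CRLB

We draw two consequences from (6). The first is that the bias can be averaged so that its top derivative is almost constant. The second is that $A\mathcal U$ has small local Gaussian width.

### 3.1. Averaging the Bias

The following lemma combines averaging of independent points, as in Maurey's empirical method [15], with Hájek's projection [16].

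**Lemma 1.** *For every probability measure $\mu$ on $\mathcal U$ and integer $q\ge1$, there is a map $G$, of class $C^d$ near $\mathcal U$, such that with $T=E_\mu D^dG$,*

$$E_\mu\|A(G(u)-u)\|^2\le qB, \tag{7}$$

$$\sum_{l=1}^d q^{2l-2}\frac{\|AD^lG(u)\|^2}{l!}\le B\quad\text{for all }u\in\mathcal U, \tag{8}$$

$$E_\mu\|A(D^dG(u)-T)\|^2\le d!\,q^{1-2d}B. \tag{9}$$

*Proof.* Let $u_1,\dots,u_q$ be independent with law $\mu$. Their average $X$ lies in $\mathcal U$. Set $X_u=(u+u_2+\dots+u_q)/q$ and

$$G(u)=u+q\big(Eb(X_u)-Eb(X)\big).$$

Then $D^lG(u)=q^{1-l}ED^lF(X_u)$ for $1\le l\le d$, so (8) follows from (6) and Jensen's inequality.

For a bounded vector-valued $f$, the $q$ variables $E[f(X)\mid u_i]-Ef(X)$ are the projections of $f(X)$ onto mutually orthogonal subspaces of $L^2$. They have equal norms, and therefore

$$E\big\|E[f(X)\mid u_1]-Ef(X)\big\|^2\le q^{-1}E\|f(X)\|^2 .$$

Taking $f=Ab$ gives (7), and taking $f=AD^dF$ gives (9). □

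For $d=1$ this produces a linear approximation on differences of points.

**Lemma 2.** *Let $d=1$, let $(u,u')$ be any random pair in $\mathcal U$, and put $v=u-u'$. For every integer $q\ge1$ there is a deterministic matrix $T$ such that*

$$\|AT\|^2\le B,\qquad E\|A(v-Tv)\|^2\le9B\big(q+E\|v\|^2/q\big).$$

*Proof.* We may assume $E\|v\|^2>0$. Define a probability measure $\nu$ on $\mathcal U$ by

$$\int f\,d\nu=\frac{E\big[\|v\|^2\int_0^1f(u'+tv)\,dt\big]}{E\|v\|^2}.$$

Apply Lemma 1 to the equal mixture of $\nu$, the law of $u$ and the law of $u'$. By (8), $\|AT\|^2\le B$. Now write

$$v-Tv=(u-G(u))-(u'-G(u'))+\int_0^1\big(DG(u'+tv)-T\big)v\,dt$$

and multiply by $A$. By (7), the mean squares of the first two terms sum to at most $3qB$. By (9), the mean square of the third is at most $3BE\|v\|^2/q$. The result follows from $\|a_1+a_2+a_3\|^2\le3\sum\|a_i\|^2$. □

### 3.2. Gaussian Width and Information

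We next apply Gaussian integration by parts to a convex projection, a device familiar from shape-restricted regression [17]. For $s\ge0$ define

$$W(s)=2\sqrt{mB}+s\sqrt{2B}.$$

**Lemma 3.** *Let $g\sim\mathcal N(0,I_m)$ and $u\in\mathcal U$ have any joint law. If $E\|u-x_0\|^2\le s^2$ for some fixed $x_0\in\mathbb R^m$, then $E\langle g,Au\rangle\le W(s)$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal U$, and let $\lambda>0$. The point $u_*=\Pi(x_0+A^Tg/\lambda)$ maximizes $\langle g,Au\rangle-\frac\lambda2\|u-x_0\|^2$ over $\mathcal U$. Hence

$$E\langle g,Au\rangle\le\omega+\lambda s^2/2,\qquad \omega=E\langle g,Au_*\rangle .$$

The map $\Pi$ is the $1$-Lipschitz gradient of a convex function. Its derivative $P$ at $x_0+A^Tg/\lambda$ therefore exists almost surely, is symmetric, and satisfies $0\preceq P\preceq I$. Integration by parts gives $\omega=\lambda^{-1}E\,\mathrm{Tr}(APA^T)$. Since $P^2\preceq P$, we have $E\|PA^T\|^2\le\lambda\omega$.

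Substituting $u_*=F(u_*)-b(u_*)$, integrating by parts again and using (6),

$$\omega=\lambda^{-1}E\,\mathrm{Tr}\big(A\,DF(u_*)PA^T\big)-E\langle g,Ab(u_*)\rangle\le\sqrt{B\omega/\lambda}+\sqrt{mB}.$$

Thus $\omega\le B/\lambda+2\sqrt{mB}$. Optimizing over $\lambda$ completes the proof. □

Gaussian width is known to control the information carried by a Gaussian observation; see [18, 19]. We need the following form of this principle.

**Lemma 4.** *Let $x$ be random in $\mathcal U$ with $E\|x-x_0\|^2\le s^2$. Let $\eta=Ax+\varepsilon g$, where $\varepsilon>0$ and $g\sim\mathcal N(0,I_m)$ is independent of $x$. Then*

$$E\|A(x-E[x\mid\eta])\|^2\le\varepsilon W(s),\qquad I(x;\eta)\le W(s)/\varepsilon,$$

*where $I(\cdot\,;\cdot)$ denotes mutual information.*

*Proof.* Put $\bar x=E[x\mid\eta]\in\mathcal U$. The error $x-\bar x$ is orthogonal to functions of $\eta$, so

$$E\|A(x-\bar x)\|^2=E\langle A(x-\bar x),Ax-\eta\rangle=\varepsilon E\langle g,A\bar x\rangle .$$

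Since $E\|\bar x-x_0\|^2\le s^2$, Lemma 3 gives the first claim.

Denote by $e(\gamma)$ the same mean-squared error when $\varepsilon$ is replaced by $\gamma^{-1/2}$. The identity of Guo, Shamai and Verdú [20] states that $I(x;\eta)=\frac12\int_0^{\varepsilon^{-2}}e(\gamma)\,d\gamma$. The second claim follows from $e(\gamma)\le W(s)/\sqrt\gamma$. □

### 3.3. The Converse for a General Linear Model

**Theorem 2.** *For every model (1) and every compact convex set $\mathcal U$, we have $R\le Cm^{1/3}B_1$.*

*Proof.* Take $d=1$. Consider first a prior on $\mathcal U$ with $E\|x-x_0\|^2\le s^2$, and an observation $y=x+\sqrt2\,z$. Write $W=W(s)$.

Draw $x'$ from the posterior, independently of $x$ given $y$, and define $z'$ by $y=x'+\sqrt2\,z'$. Then $(x',z')$ has the same law as $(x,z)$, and the Bayes MSE equals $\frac12E\|A(x-x')\|^2$.

The difference $x-x'$ may be large in directions that hardly affect the loss. We remove these by conditioning. With new independent standard Gaussian vectors $g,g'$, let

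$$\eta=Ax+\varepsilon g,\qquad \eta'=Ax'+\varepsilon g',\qquad u=E[x\mid\eta,\eta'],\qquad u'=E[x'\mid\eta,\eta'].$$

Both $u$ and $u'$ lie in $\mathcal U$. Additional conditioning can only reduce the MSE, so Lemma 4 gives

$$E\|A(x-u)\|^2\le\varepsilon W,\qquad E\|A(x'-u')\|^2\le\varepsilon W. \tag{10}$$

Moreover,

$$v=u-u'=\sqrt2\,E[z'-z\mid\eta,\eta']. \tag{11}$$

By data processing, the independence of $g$ and $g'$, and Lemma 4,

$$I(z;\eta,\eta')\le I(x,x';\eta,\eta')\le I(x;\eta)+I(x';\eta')\le2W/\varepsilon .$$

A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to $\mathcal N(0,I)$. Applying this to the conditional law of $z$, as in [21], yields $E\|E[z\mid\eta,\eta']\|^2\le4W/\varepsilon$. The same holds for $z'$. Hence (11) gives $E\|v\|^2\le32W/\varepsilon$.

Let $T$ be the matrix of Lemma 2 for the pair $(u,u')$. By (11) and Jensen's inequality, $E\|ATv\|^2\le8\|AT\|^2\le8B$. Consequently

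$$E\|Av\|^2\le16B+18B\Big(q+\frac{32W}{\varepsilon q}\Big).$$

Combining this with (10) and choosing $\varepsilon=\sqrt{B/q}$, we find that the Bayes MSE is at most

$$CB\Big(q+\frac{\sqrt m+s}{\sqrt q}\Big). \tag{12}$$

Now take an arbitrary prior in the model (3). Split the observation into two independent observations $y_0,y$, each with noise variance $2$. Apply (12) to the conditional law of $x$ given $y_0$, with $x_0=y_0$ and $s^2=E[\|x-y_0\|^2\mid y_0]$. Since $Es\le\sqrt{2m}$, the Bayes MSE is at most $CB(q+\sqrt{m/q})$. Choose $q=\lceil m^{1/3}\rceil$ and take the supremum over priors. □

## 4. MSE BOUNDS OF HIGHER ORDER

From now on $A=I$. In this case we obtain a finer result, one half of which does not involve the dimension.

**Theorem 3.** *In white noise, for every compact convex $\mathcal U$ and every $d\ge1$,*

$$R\le\sqrt{32\,mB_1},\qquad R\le C\Big(B_d+\frac{B_d^2}{d}\Big). \tag{13}$$

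Thus $B_1$ is within a constant factor of $R$ when $R$ is bounded by a constant, and when $R$ is a constant fraction of $m$. These are nonasymptotic, minimax counterparts of the low- and high-SNR results of [6]. More generally, $B_d$ is within a constant factor of $R$ as soon as $d\ge R$.

### 4.1. Polynomial Estimators

**Lemma 5.** *Let $a\in\mathcal U$ and $\mathcal V=\{x\in\mathcal U:\|x-a\|\le s\}$. From the observation $x+2z$, one can estimate $x$ with MSE at most $CB(1+s/\sqrt d)$ throughout $\mathcal V$.*

*Proof.* Translate so that $a=0$. It suffices to bound the Bayes MSE for an arbitrary random $x\in\mathcal V$.

Let $t$ be independent of $x$, with density $d(1-t)^{d-1}$ on $[0,1]$. Apply Lemma 1 to the equal mixture of the laws of $x$ and $tx$, with

$$q=\lceil4+4s/\sqrt d\,\rceil,\qquad\text{so that}\qquad h:=s^2/q^2\le d/16 .$$

Define

$$P(x)=\sum_{l=0}^{d-1}\frac{D^lG(0)[x^l]}{l!}+\frac{T[x^d]}{d!},\qquad \Delta=G-P .$$

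Every polynomial in $x$ has an unbiased polynomial estimator, obtained by replacing monomials with suitably scaled Hermite polynomials. We estimate $x$ by the unbiased estimator of $P(x)$.

*Bias.* Taylor's formula gives $\Delta(x)=E_t\,(D^dG(tx)-T)[x^d]/d!$. By (9) and $d!\ge(d/e)^d$,

$$E\|\Delta(x)\|^2\le2qB\,h^d/d!\le2qB .$$

By (7), $E\|G(x)-x\|^2\le2qB$. Hence $E\|P(x)-x\|^2\le8qB$.

*Variance.* By (5), the variance at $x$ is $\sum_{l=1}^d4^l\|D^lP(x)\|^2/l!$. With $G$ in place of $P$, this sum is at most $4B$, by (8).

It remains to bound the sum for $\Delta$. By (8), $\|D^d\Delta\|\le2\sqrt{d!B}\,q^{1-d}$ on $\mathcal U$, and the derivatives of $\Delta$ of order less than $d$ vanish at $0$. Taylor's formula therefore gives

$$\|D^l\Delta(x)\|\le2\sqrt{d!B}\;q^{1-d}\frac{s^{d-l}}{(d-l)!}.$$

For $l\ge1$ we have $q^2(4/q^2)^l\le16\cdot4^{-l}$, since $q\ge4$. Also, $h^j/j!\le4^{-j}e^{4h}\le4^{-j}e^{d/4}$ for $j\ge0$. It follows that

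$$\sum_{l=1}^d\frac{4^l\|D^l\Delta(x)\|^2}{l!}\le4B\sum_{l=1}^d\binom dl q^2\Big(\frac4{q^2}\Big)^l\frac{h^{d-l}}{(d-l)!}\le64B\,e^{d/4}2^{-d}\le64B .$$

The variance is thus at most $136B$, and the Bayes MSE is at most $(8q+136)B$. □

### 4.2. Proof of Theorem 3

For the first inequality, take $d=1$, fix a prior, and split the observation into $y_0,y$ as in the proof of Theorem 2. Conditionally on $y_0$, apply Lemma 4 with $\eta=y$ and $\varepsilon=\sqrt2$. The Bayes MSE is at most $\sqrt2\,EW(s)\le4\sqrt{2mB}$, as required.

For the second inequality, split the observation into four independent ones with noise variance $4$. By scaling, the minimax MSE from one of them is four times that of the set $\mathcal U/2$ in unit noise. This is at most $4R$, because a translate of $\mathcal U/2$ lies in $\mathcal U$. After projecting and rounding, we obtain an estimator with finitely many values in $\mathcal U$ and MSE at most $5R$.

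Apply this estimator to each of the first three observations. Let $a$ be one member of the closest pair among the three estimates. If two of the estimates are within $t$ of $x$, then $\|a-x\|\le3t$. By Markov's inequality and independence,

$$\Pr\{\|a-x\|>3t\}\le3(5R/t^2)^2 .$$

Integrating this bound gives, for an absolute constant $C_0$,

$$E\big[\|a-x\|^2\,1\{\|a-x\|>s\}\big]\le C_0R^2/s^2 .$$

Apply the estimator of Lemma 5, projected onto $\mathcal V$, to the fourth observation. If $x\notin\mathcal V$, its error is at most $2\|a-x\|$. Hence

$$R\le CB(1+s/\sqrt d)+4C_0R^2/s^2 .$$

Taking $s^2=8C_0R$ gives $R\le CB(1+\sqrt{R/d})$, and therefore $R\le C(B+B^2/d)$. □

## 5. SETS ON WHICH THE BOUNDS CANNOT BE ATTAINED

Theorem 3 can be rewritten as

$$B_d\ge c\Big(\min\{R,\sqrt{dR}\}+\frac{R^2}{m}\Big).$$

Together with $B_d\le R$, the next theorem shows that this is sharp at every order and at every scale of $R$ between $1$ and $m$.

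**Theorem 4.** *For every integer $1\le k\le m/34$ there is a centrally symmetric polytope $\mathcal U\subset\mathbb R^m$ such that, in white noise,*

$$\frac k{10}\le R\le k,\qquad B_d\le C\Big(\sqrt{dk}+\frac{k^2}m\Big)\quad\text{for all }d\ge1 .$$

To construct a good bias vector, we design an auxiliary measurement scheme with bounded noise. In this scheme $x$ can be estimated much more accurately than in (3). Nevertheless, the mean of the estimate satisfies the Gaussian information inequalities up to order $d$.

### 5.1. The Constraint Set

Let $N=8^k$ and $\kappa=\lfloor m/k\rfloor$. We claim that there is an $m\times N$ matrix $\Phi$ with unit columns $\phi_j$ such that

$$\|\phi_i-\phi_j\|\ge1\quad(i\ne j),\qquad \|\Phi_J\|_{\rm op}\le8\quad(|J|\le\kappa), \tag{14}$$

where $\Phi_J$ consists of the columns indexed by $J$.

This is a standard random construction [22]. Choose the entries independently and uniformly from $\pm1/\sqrt m$. By Hoeffding's inequality, the first property fails with probability at most $\frac12N^2e^{-m/8}\le\frac12$. For the second, it suffices to check at most $N^\kappa\le8^m$ submatrices. The norm of each is at most twice the maximum of its bilinear form over two $1/4$-nets of unit spheres, each of size at most $9^m$. Each such value exceeds $4$ with probability at most $e^{-8m}$. The failure probability is thus at most $(648e^{-8})^m<\frac12$, which proves the claim.

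Define

$$\mathcal U=\sqrt k\;\mathrm{conv}\{\pm\phi_1,\dots,\pm\phi_N\}.$$

The estimator $\hat x=0$ shows that $R\le k$. For the lower bound, let $x$ be uniform on the points $\sqrt k\,\phi_j$, which are at least $\sqrt k$ apart. Since $I(x;y)\le k/2$, Fano's inequality shows that any decoder errs with probability at least

$$1-\frac{k/2+\ln2}{k\ln8}\ge0.4 .$$

Hence $R\ge0.4\cdot k/4=k/10$.

### 5.2. Bounded Noise Satisfying the Gaussian Inequalities

We convolve cosine-squared densities [23] of decreasing widths, following the classical construction of cutoff functions with prescribed derivative bounds [24]. Put $\tau_*=2\pi\sqrt d$.

**Lemma 6.** *There is a $C^d$ density $p$, supported in $[-\tau_*,\tau_*]$, with the following property. Let $\xi$ be a vector of any length with independent entries of density $p$. If $f$ is a bounded Borel map into a Euclidean space and $\Psi(a)=Ef(a+\xi)$, then*

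$$\sum_{l=0}^d\frac{\|D^l\Psi(a)\|^2}{l!}\le E\|f(a+\xi)\|^2 . \tag{15}$$

*Proof.* For $1\le i\le d$, let $\ell_i=\pi/\sqrt i$ and

$$p_i(t)=\ell_i^{-1}\cos^2\!\big(\pi t/(2\ell_i)\big)\,1\{|t|\le\ell_i\}.$$

This is a $C^1$ density. Its score $s_i=-p_i'/p_i$ has mean $0$ and variance $\pi^2/\ell_i^2=i$. The convolution $p=p_1*\dots*p_d$ is of class $C^d$, and it has the required support because $\sum_i\ell_i\le\tau_*$.

Write $\xi_j=\sum_i\zeta_{ij}$, with independent $\zeta_{ij}$ of density $p_i$. Let $\alpha$ be a multi-index with $|\alpha|\le d$. In coordinate $j$, place one derivative on each of the first $\alpha_j$ factors of the convolution. This gives

$$\partial^\alpha\Psi(a)=E[f(a+\xi)S_\alpha],\qquad S_\alpha=\prod_j\prod_{i=1}^{\alpha_j}s_i(\zeta_{ij}).$$

The variables $S_\alpha$ are orthogonal, and $ES_\alpha^2=\alpha!$. The left side of (15) equals $\sum_{|\alpha|\le d}\|\partial^\alpha\Psi(a)\|^2/\alpha!$, so (15) is Bessel's inequality. □

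### 5.3. Construction of the Bias

The auxiliary scheme measures all correlations $\langle\phi_j,x\rangle$ at successively finer precision. Each round ends with a fit of the kind used by the Dantzig selector [25]. Small residual correlations are discarded, so that only a few measurements carry information. A similar saving underlies the sparse vector technique in differential privacy [26].

*Proof of Theorem 4.* It remains to bound $B_d$. Set

$$\tau_0=16\tau_*+4000\,k^{3/2}/m,\qquad \tau_r=2^r\tau_0 .$$

The measurement at level $r\ge0$ is

$$o_r(x)=\Phi^Tx+(\tau_r/\tau_*)\,\xi\in\mathbb R^N,$$

with $\xi$ as in Lemma 6. Each entry has error at most $\tau_r$.

Given a current estimate $a\in\mathcal U$ and a measurement $o$, let $Y_j=o_j-\langle\phi_j,a\rangle$ if this number exceeds $2\tau_r$ in absolute value, and $Y_j=0$ otherwise. Let $\Lambda_r(a,o)$ be the minimizer of smallest norm in

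$$\min_{u\in\mathcal U}\ \max_j|Y_j-\langle\phi_j,u-a\rangle| . \tag{16}$$

This is a Borel map. For $x\in\mathbb R^m$ and $a\in\mathcal U$, define recursively

$$F_0(x,a)=a,\qquad F_{r+1}(x,a)=E\,F_r\big(x,\Lambda_r(a,o_r(x))\big).$$

Since $p$ is $C^d$ with compact support, each $F_r$ is $C^d$ in $x$, with derivatives bounded uniformly in $x$ and $a$.

Fix $x\in\mathcal U$, and let $\gamma_r=1-2^{-r-1}$. We prove by induction that, for every $a\in\mathcal U$ with $\|a-x\|^2\le12\sqrt k\,\tau_r$,

$$\|F_r(x,a)-x\|^2+\sum_{l=1}^d\frac{\|D_x^lF_r(x,a)\|^2}{\gamma_r^l\;l!}\le12\sqrt k\,\tau_0 . \tag{17}$$

For $r=0$ this is immediate. Assume it for $r$, and take $a\in\mathcal U$ with $\|a-x\|^2\le12\sqrt k\,\tau_{r+1}=24\sqrt k\,\tau_r$.

*Step 1: the next estimate is accurate.* Let $a'=\Lambda_r(a,o_r(x))$. The objective in (16) is at most $3\tau_r$ at $u=x$, and hence also at $u=a'$. Thus $|\langle\phi_j,a'-x\rangle|\le6\tau_r$ for all $j$. Since $a'-x\in2\,\mathcal U$,

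$$\|a'-x\|^2\le2\sqrt k\,\max_j|\langle\phi_j,a'-x\rangle|\le12\sqrt k\,\tau_r .$$

The induction hypothesis therefore applies to $a'$, for every value of the noise.

*Step 2: few measurements matter.* Let $J=\{j:|\langle\phi_j,x-a\rangle|\ge\tau_r\}$. If $J$ contained $\kappa$ indices, (14) would give

$$\kappa\tau_r^2\le64\|x-a\|^2\le1536\sqrt k\,\tau_r .$$

By the choice of $\tau_0$ this implies $\kappa<m/(2k)$, which is false. Hence $|J|<\kappa$, and the matrix $M=(\tau_*/\tau_r)\Phi_J^T$ satisfies

$$\|M\|_{\rm op}^2\le64\tau_*^2/\tau_r^2\le2^{-r-2}=:\beta,\qquad\text{where }\gamma_r+\beta=\gamma_{r+1}.$$

If $x_2$ is sufficiently close to $x$, the measurement $o_r(x_2)$ gives $Y_j=0$ for every $j\notin J$ and every value of the noise. For such $x_2$, the estimate $\Lambda_r(a,o_r(x_2))$ is a fixed Borel function of $Mx_2+\xi_J$.

*Step 3: the derivatives are small.* Define

$$K(x_1,x_2)=E\,F_r\big(x_1,\Lambda_r(a,o_r(x_2))\big)-x,\qquad K_{ij}=D_{x_1}^iD_{x_2}^jK(x,x).$$

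For $0\le i\le d$, take the $i$th derivative of $x_1\mapsto F_r(x_1,a')-x$ at $x_1=x$, divided by $\sqrt{\gamma_r^i\,i!}$, and collect these tensors in one vector. Its squared norm is the left side of (17) at $a'$.

Now substitute $a'=\Lambda_r(a,o_r(x_2))$. By Step 2, this vector has the form $f(Mx_2+\xi_J)$ for $x_2$ near $x$. Composition with $M$ multiplies the norm of a $j$th derivative by at most $\beta^{j/2}$. Lemma 6 at the point $Mx$, together with Step 1, therefore yields

$$\sum_{i,j=0}^d\frac{\|K_{ij}\|^2}{\gamma_r^i\beta^j\,i!\,j!}\le12\sqrt k\,\tau_0 . \tag{18}$$

Finally, $F_{r+1}(x_1,a)-x=K(x_1,x_1)$. For $1\le l\le d$, the chain rule gives

$$\|D_x^lF_{r+1}(x,a)\|\le\sum_{i+j=l}\binom li\|K_{ij}\| .$$

By the Cauchy-Schwarz inequality and the binomial theorem,

$$\frac{\|D_x^lF_{r+1}(x,a)\|^2}{(\gamma_r+\beta)^l\,l!}\le\sum_{i+j=l}\frac{\|K_{ij}\|^2}{\gamma_r^i\beta^j\,i!\,j!}.$$

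Summing over $l$, adding $\|K_{00}\|^2$ and using (18) proves (17) for $r+1$.

Choose $L$ with $12\sqrt k\,\tau_L\ge k$. Then (17) applies with $r=L$ and $a=0$ at every $x\in\mathcal U$. Since $\gamma_L\le1$, the bias vector $b(x)=F_L(x,0)-x$ satisfies

$$\mathrm{MSEB}_d(b,x)\le12\sqrt k\,\tau_0\le C\big(\sqrt{dk}+k^2/m\big)$$

throughout $\mathcal U$. □

*Proof of Theorem 1.* The upper bound in part 1 is Theorem 2. For part 2, the second inequality in (13) shows that either $R\le CB_d$ or $R\le CB_d^2/d$. The first case suffices because $d\le m$. In the second, multiplying by $R^2\le32mB_d$ gives $R^3\le C(m/d)B_d^3$.

For the lower bounds, let $k=\lceil m^{2/3}d^{1/3}\rceil$. If $k\le m/34$, Theorem 4 gives $R\ge k/10$ and $B_d\le Cm^{1/3}d^{2/3}$, as required. Otherwise $(m/d)^{1/3}<68$, and the inequality $R\ge B_d$ suffices. □

### 5.4. Examples

*Example 1 (dominating the CRLB).* In white noise the unbiased CRLB equals $m$. Suppose that some bias vector reduces the bound (2) to at most $\delta m$ throughout $\mathcal U$. By Theorem 3, an actual estimator has MSE at most $6\sqrt\delta\,m$ throughout $\mathcal U$. Thus a sufficiently large uniform improvement of the bound always yields a uniform improvement over least squares.

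The square root cannot be removed. For $m^{-2/3}\le\delta\le68^{-2}$, Theorem 4 with $k=\lceil\sqrt\delta\,m\rceil$ gives $B_1\le C\delta m$ and $R\ge\sqrt\delta\,m/10$.

*Example 2 (Bayesian bounds).* For any prior on $\mathcal U$, the optimal-bias bound of [5, 6] minimizes the prior average of (2), so it is at most $B_1$. The same limit applies to weighted van Trees bounds [7]. Let $\pi$ be a $C^1$ density supported in $\mathcal U$, and let $V$ be a $C^1$ matrix field. In white noise, integration by parts gives

$$\int\mathrm{Tr}(V)\,\pi=\int\mathrm{Tr}(V\,DF)\,\pi+\int\langle\mathrm{div}(\pi V),b\rangle ,$$

with the divergence taken columnwise. By the Cauchy-Schwarz inequality,

$$\frac{\big(\int\mathrm{Tr}(V)\,\pi\big)^2}{\int\|V\|^2\pi+\int\|\mathrm{div}(\pi V)\|^2/\pi}\le B_1 .$$

On the polytopes of Theorem 4 with $k=\lceil m^{2/3}\rceil$, all these bounds fall short of the minimax MSE by a factor of at least $cm^{1/3}$, whatever the prior and the weight. The underlying problem is a familiar one: estimating $\Phi\theta$ from $y=\Phi\theta+z$ subject to $\|\theta\|_1\le\sqrt k$.

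## 6. CONCLUSION

We determined the worst-case accuracy of the saddle-point Cramér-Rao bound with unrestricted bias. In linear Gaussian models with convex constraints it is always within a factor of order $m^{1/3}$ of the minimax MSE, and no better guarantee is possible. In white noise, using derivatives up to order $d$ reduces this factor to order $(m/d)^{1/3}$, and no further.

Two questions remain. For a general model matrix, our results place the worst-case factor at order $d$ between $c(m/d)^{1/3}$ and $Cm^{1/3}$. This settles every fixed order, but not the dependence on $d$. In addition, our estimators are obtained through the minimax theorem, and we have not addressed their efficient computation.

## 7. REFERENCES

[1] Y. C. Eldar, "Dominating and admissible MSE-bounds using saddle-point methods," Technion–Israel Institute of Technology.

[2] Y. C. Eldar, "Uniformly improving the Cramér-Rao bound and maximum-likelihood estimation," *IEEE Trans. Signal Processing*, vol. 54, 2006.

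[3] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér-Rao inequality," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[4] L. D. Brown and M. G. Low, "Information inequality bounds on the minimax risk (with an application to nonparametric regression)," *Ann. Statist.*, vol. 19, 1991.

[5] T. Y. Young and R. A. Westerberg, "Error bounds for stochastic estimation of signal parameters," *IEEE Trans. Inform. Theory*, vol. 17, 1971.

[6] Z. Ben-Haim and Y. C. Eldar, "A lower bound on the Bayesian MSE based on the optimal bias function," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[7] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[8] E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686, 2026.

[9] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inform. Theory*, vol. 69, 2023.

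[10] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

[11] Z. Ben-Haim and Y. C. Eldar, "The Cramér-Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[12] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[13] A. Wald, *Statistical Decision Functions*, Wiley, 1950.

[14] S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, 1997.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, 1968.

[17] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

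[18] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[19] "Information, estimation and the sub-Gaussian comparison theorem," arXiv:2612.31552, 2026.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[21] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[23] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[24] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, Section 1.3.

[25] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

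[26] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.
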